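# The worst-case rate of model reduction for the controlled cooling of multiphase steel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduced models are studied for a heat equation that is coupled with a rate law for ferrite and controlled through a time-dependent heat transfer coefficient. The initial and coolant temperatures are constant, and the spray profile is bounded, nonnegative and independent of time. If the rate law has Lipschitz second derivatives, nonlinear differential equations with $n$ states reproduce temperature and ferrite fraction, for all admissible controls, with error $O(n^{-\alpha})$ for every $\alpha<9/4$. This exponent cannot be raised. For a rectangular slab and a residual set of continuous profiles and $C^3$ rate laws vanishing above the initial temperature, no continuous encoding of the control by $n$ numbers determines the final ferrite fraction with error $O(n^{-\alpha})$ for any $\alpha>9/4$. For a residual set of the same data, linear approximation spaces cannot exceed the exponent $4/3$. The results extend to smoother rate laws.

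**Keywords:** Dual phase steels; Boundary control; Model reduction; Nonlinear widths

## 1 Introduction

We study how many variables are needed to follow the microstructure of a steel slab during controlled cooling. On the run out table of a hot rolling mill, water jets lower the temperature and austenite turns into ferrite. Hömberg, Krumbiegel and Togobytska [10] describe this stage by a heat equation and a pointwise rate law, with one scalar heat transfer coefficient as the control. They derive optimality conditions and a reduced SQP method, and they propose model reduction as the route to real-time control. Our aim is to determine how far that route can lead under their smoothness assumption on the rate law.

Model reduction is well understood for linear parabolic systems with finitely many inputs. Grubišić and Kressner [7] and Opmeer [15] showed that the singular values of their Gramians are $O(e^{-c\sqrt n})$. For bilinear systems, Zuyev, Feng and Benner [17] estimated the Kolmogorov widths of the reachable set by those of the control set. Li and Zhang [13] obtained nearly optimal bounds of this type for holomorphic maps. Proper orthogonal decomposition (POD) was applied to phase transitions in steel by Hömberg and Volkwein [11]. Slow decay of widths is usually traced to transport or moving fronts; see [9] and, for solidification, [1]. These results do not give a rate for the present system, which is not holomorphic and has no moving discontinuity. We know of no earlier lower bound for its reduced models.

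The main contribution of this paper is the exact worst-case exponent. We take constant initial and coolant temperatures and a time-independent spray profile. For rate laws with $r\ge3$ bounded derivatives, the exponent is

$$\alpha_r=\frac{2r+3}{4}.$$

The assumption in [10] corresponds to $r=3$, so that $\alpha_3=9/4$. Every smaller exponent is attained, on any Lipschitz domain, by a nonlinear ordinary differential equation (Theorem 1). No larger exponent is possible on a rectangular slab, for generic continuous profiles and generic rate laws that vanish above the initial temperature (Theorem 2). In the same generic sense, linear spaces such as those of POD cannot exceed the exponent $(r+1)/3$ (Theorem 3). We count state variables only, not the cost of evaluating a model.

The obstruction is the memory of the ferrite. The temperature soon forgets the fine structure of the control. However, a surface layer of depth $1/\lambda$ can record almost $\lambda^2$ separate cooling pulses, each in its own spatial pattern.

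Several of our tools are borrowed. The use of Borsuk's theorem for nonlinear widths goes back to DeVore, Howard and Micchelli [4]. We estimate covering numbers by Maurey's sampling argument in stratified form, as in Makovoz [14] and Siegel and Xu [16]. Here it takes the shape of a randomized time-stepping scheme, compare [12]. The passage from covering numbers to encoders by random projections follows Cohen, DeVore, Petrova and Wojtaszczyk [2]. Differential equations for projected states appear in [5], and determining modes in [6].

Section 2 contains the setting and basic estimates. The reduced models are constructed in Sect. 3, and the lower bounds are proved in Sect. 4.

## 2 The model reduction problem

### 2.1 Problem formulation and assumptions

Let the initial temperature $\theta_0$ and the coolant temperature $\theta_w<\theta_0$ be constant, and put $y=(\theta-\theta_w)/(\theta_0-\theta_w)$. After scaling, the state system of [10] reads

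$$
\begin{aligned}
f_t&=G(y,f),\qquad y_t-\Delta y=\ell f_t &&\text{in }\Omega\times(0,T),\\
-\partial_n y&=u(t)\beta(x)y &&\text{on }\Gamma_1\times(0,T),\\
\partial_n y&=0 &&\text{on }(\partial\Omega\setminus\Gamma_1)\times(0,T),\\
y(0)&=1,\qquad f(0)=0 &&\text{in }\Omega .
\end{aligned}\tag{1}
$$

Here $f$ is the ferrite fraction, $\ell$ the latent heat and $\beta$ the spray profile. The control lies in $U_{\rm ad}=\{u\in L^\infty(0,T):u_a\le u\le u_b\}$.

**Assumptions**

- (A1) $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain and $\Gamma_1\subset\partial\Omega$ is measurable.
- (A2) For an integer $r\ge3$, the function $G\in C^{r-1}(\mathbb R^2)$ is bounded and its derivatives of order $r-1$ are locally Lipschitz.
- (A3) $0\le\beta\in L^\infty(\Gamma_1)$, $\ell\ge0$ and $0\le u_a<u_b$.

By [10, Theorem 1], system (1) has a unique solution $Z=(y,f)$, which is continuous on $\bar\Omega\times[0,T]$. We write $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the $L^2$-norm, and set

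$$V=H^1(\Omega)\times L^2(\Omega),\qquad \mathcal M=\{Z(t;u):0\le t\le T,\ u\in U_{\rm ad}\}.$$

A *reduced model of order $n$* consists of an equation $\dot z=F(t,z,u)$, $z(0)=z_0\in\mathbb R^n$, and an arbitrary decoder $D$. We require that $F$ is continuous and locally Lipschitz in $(z,u)$, and that $z$ exists on $[0,T]$ for all $u\in U_{\rm ad}$. We consider three errors:

$$
\begin{aligned}
e_n&=\inf_{F,z_0,D}\ \sup_{u,t}\ \|Z(t;u)-D(t,z(t;u))\|_V,\\
\delta_n&=\inf_{E,D}\ \sup_u\ \|f(T;u)-D(E(u))\|,\\
d_n&=\inf_{\dim X\le n}\ \sup_{u,t}\ \operatorname{dist}_{L^2}(f(t;u),X).
\end{aligned}
$$

In the second line, $E:U_{\rm ad}\to\mathbb R^n$ is any map that is continuous in the $L^\infty$-norm. In the third, $X$ is a linear subspace of $L^2(\Omega)$. The choice $E(u)=z(T;u)$ shows that $\delta_n\le e_n$.

### 2.2 Analysis of the state system

The maximum principle bounds $Z$ in terms of $\sup|G|$. In this section and the next we may therefore assume that $G$ has compact support.

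Let $A=1-\Delta$ with Neumann conditions and $\mathcal A=\operatorname{diag}(A,1)$, so that $V=D(\mathcal A^{1/2})$. Let $\gamma$ be the trace on $\Gamma_1$ and put

$$B(Z,v)=Z+\big(\ell G(Z)-v\gamma^*\beta\gamma y,\ G(Z)\big).$$

Then

$$Z(t)=e^{-t\mathcal A}Z(0)+\int_0^te^{-(t-s)\mathcal A}B(Z(s),u(s))\,ds.\tag{2}$$

For bounded $s$ with $|\arg s|\le\pi/4$, the Neumann heat kernel is bounded by $C|s|^{-3/2}e^{-c|x-x'|^2/|s|}$; see [3, Sects. 3.2 and 3.4]. Hence $A$ has at most $C\Lambda^{3/2}$ eigenvalues below $\Lambda$, and in this sector

$$\|e^{-sA}\|_{L^\infty(\Omega)\to C(\bar\Omega)}\le C,\qquad \|e^{-sA}\gamma^*\|_{L^\infty(\Gamma_1)\to C(\bar\Omega)}\le C|s|^{-1/2}.\tag{3}$$

The trace inequality $\|\gamma w\|^2\le C\|w\|\|w\|_{H^1}$ gives, for $\nu\ge0$ and $0<s\le T$,

$$\|A^\nu e^{-sA}\gamma^*\|_{L^2\to L^2}\le Cs^{-\nu-1/4},\qquad
\|\mathcal A^\nu e^{-s\mathcal A}(B(Z,v)-B(Z',v))\|\le Cs^{-\nu-1/4}\|Z-Z'\|_V.\tag{4}$$

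We use the singular Gronwall lemma [8, Sect. 7.1] in the following form. If $a,b\in[0,1)$ and an integrable $w\ge0$ satisfies $w(t)\le\kappa t^{-a}+C\int_0^t(t-s)^{-b}w(s)\,ds$ on $(0,T]$, then $w(t)\le C'\kappa t^{-a}$.

**Lemma 1** *Let (A1)–(A3) hold. The following estimates are uniform in $u\in U_{\rm ad}$.*

(a) *The solution of (1) is Hölder continuous in time, with exponent $1/2$ in the maximum norm, $3/4$ in $L^2$ and $1/4$ in $V$. The set $\mathcal M$ is bounded in $D(A^{5/8})\times H^1(\Omega)$.*

(b) *Two solutions with the same control and arbitrary continuous initial states satisfy*

$$|Z(t)-Z'(t)|_\infty\le e^{Ct}|Z(0)-Z'(0)|_\infty,\qquad \|Z(t)-Z'(t)\|_V\le Ct^{-1/2}\|Z(0)-Z'(0)\|.$$

*Proof* If $\|k(s)\|+s\|k'(s)\|\le Cs^{-a}$ with $0<a<1$, convolution with $k$ maps bounded functions to $C^{1-a}$. By (3), (4) and analyticity, this applies to (2) in the three norms with $a=1/2$, $1/4$ and $3/4$. The bound for $A^{5/8}y$ follows from (4). The bound for $f$ follows from

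$$|f(x,t)-f(x',t)|\le C\int_0^t|y(x,s)-y(x',s)|\,ds.$$

The first estimate in (b) follows from the maximum principle and Gronwall's lemma, since $u\beta\ge0$. The second follows from (4) with $\nu=1/2$ and the singular Gronwall lemma. □

## 3 Construction of reduced models

**Theorem 1** (Upper bound) *Let (A1)–(A3) hold. For every $\alpha<\alpha_r$ there is a constant $C$ such that $e_n\le Cn^{-\alpha}$ for all $n$.*

We first estimate the covering numbers of $\mathcal M$ and then turn a covering into a differential equation. All nets below are subsets of the sets they approximate.

Fix $1<\alpha<\alpha_r$. For a small time step $h$, put $\sigma=h^{1/2-\eta}$. Since $r\ge3$, we can fix $\eta>0$ so small that

$$\sigma^r\le h,\qquad \sigma^rh^{3/4}+\sigma^{2r-1}\le2h^\alpha.\tag{5}$$

We mollify $G$ at scale $\sigma$ with a kernel whose moments of orders $1,\dots,r-1$ vanish. This gives $G=G^\flat+G^\sharp$ with

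$$|G^\sharp|\le C\sigma^r,\qquad |DG^\sharp|\le C\sigma^{r-1},\qquad \|G^\flat\|_{C^2}\le C,\qquad |D^jG^\flat|\le C_j\sigma^{-j}.\tag{6}$$

Let $\Psi^u_tW$ be the solution at time $t$ with rate law $G^\flat$, control $u$ and initial state $W$. Let $\mathcal B$ be the $h^{1/2}$-neighborhood of $\mathcal M$ in $C(\bar\Omega)^2$.

### 3.1 Short time steps

Over one time step, the smoothed system has few essentially different solution maps.

**Lemma 2** *For every $q>1$ there is $C$ with the following property. For small $h$, the pairs $(t,u)\in[h^q,h]\times U_{\rm ad}$ split into at most $\exp(|\log h|^C)$ classes such that, within each class,*

$$|\Psi^u_tW-\Psi^{u'}_{t'}W|_\infty\le h^q\qquad\text{for all }W\in\mathcal B.$$

*Proof* Consider families $w(t,u,W)\in C(\bar\Omega)$, $0\le t\le h$, that are bounded uniformly in all arguments and in $h$. Call such a family *separable* if, for every $q$, there is $C$ such that for small $h$ it can be approximated within $h^q$ on $[h^q,h]$ by a sum

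$$\sum_{j\le|\log h|^C}c_j(t,u)\varphi_j(W),\qquad |c_j|\le1,\quad|\varphi_j|_\infty\le h^{-C},$$

with $c_j$ measurable in $t$. The control $u(t)$ is separable, and so are sums and products of separable families.

Split $[h^{q'},h]$ into $O(|\log h|)$ intervals $[a,2a]$. The disc of radius $a$ about $3a/2$ lies in the sector of (3). On each interval, both operators in (3) are therefore within $h^{q'}$ of Taylor polynomials of degree $O(|\log h|)$. This shows that $e^{-t\mathcal A}W$ is separable.

The convolutions in (2) also preserve separability. Indeed, the parts $s<h^{q'}$ and $t-s<h^{q'}$ contribute $O(h^{q'/2})$. In the remaining integral we insert the piecewise polynomial kernel and the separated approximation of the integrand, and we take $q'=2q+1$.

By (2), (3) and Lemma 1(a), applied on a slightly longer horizon,

$$|e^{-t\mathcal A}W-W|_\infty\le Ch^{1/2}\qquad (W\in\mathcal B,\ t\le h).$$

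The Picard iterates $Z^{(j)}$ for $\Psi^u_tW$, started at $W$, thus stay within $Ch^{1/2}$ of $W$. They converge with ratio $Ch^{1/2}$.

By (6), the Taylor expansion of $G^\flat(Z^{(j)})$ about $W$ of degree $k-1$ has remainder $O(h^{\eta k})$. It is a polynomial in $(Z^{(j)}-W)/\sigma$ with bounded coefficients that depend only on $W$. By induction, every iterate is separable. A fixed number of iterations reaches any prescribed power of $h$, so $\Psi^u_tW$ is separable too. Rounding the numbers $c_j(t,u)$ to a grid of width $h^{C'}$ defines the classes. □

### 3.2 Covering the reachable set

We account for the rough part $G^\sharp$ by one jump in each time step.

**Lemma 3** *Let $W$ be reachable at time $t_0$, let $0<\tau\le T-t_0$, and let $h=\tau/N$ be small. The states reachable from $W$ at time $t_0+\tau$ have a $Ch^\alpha$-net in $L^2$ with at most $\exp(N|\log h|^C)$ points.*

*Proof* Shift $t_0$ to zero and fix a control. Let $Z$ be the solution starting at $W$, and put $Z^\flat(t)=\Psi^u_tW$ and $g=(\ell G^\sharp,G^\sharp)$. Choose $s_i$ independently and uniformly in $((i-1)h,ih)$ for $1\le i\le N$. Let $\hat Z$ start at $W$, follow the smoothed system, and jump by $hg(\hat Z(s_i-))$ at each $s_i$. By the maximum principle and (6), both $Z$ and $\hat Z$ stay within $C\sigma^r$ of $Z^\flat$.

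Let $U(t,s)$ be the evolution operator of the smoothed system linearized along $Z^\flat$. It is bounded in $L^2$ and in the maximum norm. The linearization errors are $O(\sigma^{2r})$, and $g(\hat Z)-g(Z)=O(\sigma^{2r-1})$. Hence

$$Z(\tau)-\hat Z(\tau)=\int_0^\tau\psi(s)\,ds-h\sum_{i=1}^N\psi(s_i)+O(\sigma^{2r-1}),\qquad\psi(s)=U(\tau,s)g(Z(s)).\tag{7}$$

We claim that

$$\|\psi(s)-\psi(s')\|\le C\sigma^rh^{1/4}(\tau-s')^{-1/4}\qquad\text{for }s\le s'\le s+h,\ s'<\tau.\tag{8}$$

Lemma 1(a) gives $\|g(Z(s))-g(Z(s'))\|\le C\sigma^{r-1}h^{3/4}\le C\sigma^rh^{1/4}$. With $g_0=g(Z(s))$, estimate (3) gives

$$U(s',s)g_0=e^{-(s'-s)\mathcal A}g_0+O(\sigma^rh^{1/2}).$$

It remains to bound $w(t)=U(t,s')(e^{-(s'-s)\mathcal A}-1)g_0$. By the spectral theorem, the free term in its Duhamel formula is at most $C\sigma^rh^{1/4}(t-s')^{-\nu-1/4}$ in $D(\mathcal A^\nu)$. The estimates (4) also hold for the linearized equation. With $\nu=1/2$, the singular Gronwall lemma yields

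$$\|w(t)\|_V\le C\sigma^rh^{1/4}(t-s')^{-3/4}.$$

Inserting this into the Duhamel formula with $\nu=0$ proves (8).

The quadrature error in (7) is a sum of independent centered terms. We bound their variances by comparing $\psi(s_i)$ with $\psi((i-1)h)$. By (8), the mean square error is at most

$$Ch\int_0^\tau\sigma^{2r}h^{1/2}(\tau-s)^{-1/2}\,ds\le C\sigma^{2r}h^{3/2}.$$

In view of (5), $\|Z(\tau)-\hat Z(\tau)\|\le Ch^\alpha$ with probability at least $3/4$. Put $q=r+3$. With probability at least $3/4$, all $s_i$ are at distance at least $h^q$ from the grid $h\mathbb Z$. We fix a choice with both properties.

Now $\hat Z(\tau)$ arises from $W$ by $2N$ solution maps of the kind in Lemma 2 and $N$ copies of a fixed jump map. Replace each solution map by a representative of its class. The jump map has Lipschitz constant at most $1+Ch$. By Lemma 1(b) and induction, the intermediate states change by at most $CNh^q$ and remain in $\mathcal B$. The result is within $Ch^\alpha$ of $Z(\tau)$, and it is determined by $W$ and the $2N$ classes. □

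**Lemma 4** *For every $\alpha<\alpha_r$, the set $\mathcal M$ has a $Cn^{-\alpha}$-net in $V$ with at most $2^n$ points.*

*Proof* Let $N$ be large. By Lemma 1(a), it suffices to treat times $t$ that are positive multiples of $N^{-4\alpha}$. Put $t_l=(1-2^{-l})t$ for $0\le l\le L=\lceil4\alpha\log_2N\rceil$, and $\tau_l=t_{l+1}-t_l=t-t_{l+1}$. Fix a control and let $\Phi$ be its flow.

Starting from $W_0=Z(0)$, choose $W_{l+1}$ in the net that Lemma 3 attaches to $W_l$, so that

$$\|W_{l+1}-\Phi(t_{l+1},t_l)W_l\|\le C(\tau_l/N)^\alpha.$$

Each $W_l$ is reachable at time $t_l$. Telescoping and Lemma 1 give

$$\|Z(t)-W_L\|_V\le C\sum_{l<L}\tau_l^{-1/2}(\tau_l/N)^\alpha+C(t-t_L)^{1/4}\le CN^{-\alpha}.$$

There are at most $\exp(N(\log N)^C)$ possible points $W_L$. Since $\alpha<\alpha_r$ was arbitrary, the logarithm can be absorbed. □

### 3.3 The reduced differential equation

*Proof of Theorem 1* Put $\varepsilon=n^{-\alpha}$ and

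$$\mathcal S=\mathcal M\cup\{s^{7/8}e^{-s\mathcal A}B(Z,v):Z\in\mathcal M,\ u_a\le v\le u_b,\ 0<s\le T\}.$$

By (4), the added elements are Lipschitz in $(Z,v)$ and Hölder continuous in $s$, with values in $V$. Thus Lemma 4 also holds for $\mathcal S$. Moreover, $\mathcal S$ is bounded in $D(A^{5/8})\times H^1$.

Let $P$ project both components onto the eigenfunctions of $A$ with eigenvalues at most $\Lambda=n^{8\alpha}$. Then $P$ has rank at most $n^C$, and $\|a-Pa\|_V\le C\varepsilon$ on $\mathcal S$.

Let $m=20n$. Let $\mathsf R:PV\to\mathbb R^m$ have independent $N(0,1/m)$ entries in an orthonormal basis. For a unit vector $a$,

$$\mathbb P(|\mathsf Ra|>1+t)\le e^{-mt^2/2},\qquad \mathbb P(|\mathsf Ra|<1/2)\le e^{-m/4}.$$

Take $C(2^jn)^{-\alpha}$-nets $\mathcal N_j$ of $P\mathcal S$ with at most $2^{2^jn}$ points. By a union bound and Markov's inequality, some realization has the following properties:

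- Its norm is at most $n^C$.
- It distorts distances in $\mathcal N_0$ by a factor of at most two.
- It expands distances between $\mathcal N_j$ and $\mathcal N_{j+1}$ by a factor of at most $1+2^{j/2}$, for every $j$.

We sum along chains of net points, using $\alpha>1/2$. For $\Pi=\mathsf RP$ this gives

$$\tfrac12\|a-b\|_V-C\varepsilon\le|\Pi(a-b)|\le2\|a-b\|_V+C\varepsilon\qquad(a,b\in\mathcal S).\tag{9}$$

Let $\mathcal N$ be a finite $C\varepsilon$-net of $\mathcal M$. Define a Lipschitz partition of unity $(\chi_a)_{a\in\mathcal N}$ on $\mathbb R^m$ by normalizing the functions

$$\Big(\varepsilon+\min_{b\in\mathcal N}|z-\Pi b|-|z-\Pi a|\Big)_+.$$

By (9),

$$\chi_a(z)>0,\ Z\in\mathcal M\quad\Longrightarrow\quad\|a-Z\|_V\le4|z-\Pi Z|+C\varepsilon.\tag{10}$$

Next, interpolate $\mu\mapsto e^{-s\mu}$ at $k$ Chebyshev nodes on each dyadic interval that meets $[1,\Lambda]$. On $[a,2a]$ the error is at most

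$$2(a/4)^ks^ke^{-sa}/k!\le2\cdot4^{-k}\qquad\text{for all }s\ge0.$$

For any fixed $q$, we obtain $O(\log^2n)$ nodes $\mu_j$ and functions $\varphi_j$ with

$$\Big|e^{-s\mu}-\sum_je^{-s\mu_j}\varphi_j(\mu)\Big|\le n^{-q}\qquad(s\ge0,\ 1\le\mu\le\Lambda).$$

The reduced model has the unknowns $z_j\in\mathbb R^m$. With $z=\sum_jz_j$, it reads

$$\dot z_j=-\mu_jz_j+\sum_{a\in\mathcal N}\chi_a(z)\,\Pi\varphi_j(\mathcal A)B(a,u),\qquad z_j(0)=\Pi\varphi_j(\mathcal A)Z(0).$$

Its decoder is $\sum_a\chi_a(z)a$. For large $q$, comparison with (2) gives

$$z(t)-\Pi Z(t)=O(\varepsilon)+\int_0^t\sum_a\chi_a(z(s))\,\Pi e^{-(t-s)\mathcal A}\big[B(a,u(s))-B(Z(s),u(s))\big]\,ds.$$

By (4), (9) and (10), the integrand is bounded by $C(t-s)^{-7/8}(|z(s)-\Pi Z(s)|+\varepsilon)$. Hence $|z-\Pi Z|\le C\varepsilon$, and (10) bounds the decoding error by $C\varepsilon$. The order of the model is $O(n\log^2n)$. Since $\alpha<\alpha_r$ was arbitrary, the theorem follows. □

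*Remark 1* For $G\in C^\infty$, Theorem 1 gives every algebraic rate. The same holds for the temperature alone if $\ell=0$. The algebraic barrier proved next therefore comes from the phase transformation.

## 4 Lower bounds

From now on, $\Omega$ is a rectangular box and $\Gamma_1$ consists of its top and bottom faces. The number $T>0$ is arbitrary, and $\ell,u_a,u_b$ are as in (A3). For an integer $r\ge3$, let $\mathcal X$ be the set of pairs $(\beta,G)$ such that:

- $\beta\in C(\bar\Gamma_1)$ is positive;
- $G$ and its derivatives up to order $r$ are bounded and uniformly continuous;
- $G(y,f)=0$ for $y\ge1$.

With the norm of $C\times C^r$, this is an open subset of a Banach space. Its elements satisfy (A2) and (A3).

**Theorem 2** (Optimality of the exponent) *For all $(\beta,G)$ in a residual subset of $\mathcal X$,*

$$\limsup_{n\to\infty}n^\alpha\delta_n=\infty\qquad\text{for every }\alpha>\alpha_r.$$

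By the maximum principle, the solution depends continuously on $(\beta,G)$, uniformly in $u$. So each $\delta_n$ is continuous on $\mathcal X$. It therefore suffices to show, for given $\alpha>\alpha_r$ and $n_0$, that the data with $\delta_n>n^{-\alpha}$ for some $n\ge n_0$ are dense.

By translation in $y$, the pairs $(\beta_0,G_0)$ for which $G_0$ vanishes on some half-plane $\{y\ge1-c\}$ with $c>0$ are dense in $\mathcal X$. We fix such a pair and perturb it.

### 4.1 Choice of the data and the controls

Place the origin at the center of the bottom face, with $x_3>0$ in $\Omega$. Fix an integer $K\ge10$, and then small numbers $\varepsilon,R>0$. Let $\rho$ be a large even integer. Constants may depend on everything fixed before $\rho$. Put

$$M=\rho^K,\qquad \xi=\frac\pi RM^{K+1},\qquad\lambda=M\xi,\qquad p=M^{2K-3},\qquad t_*=M^{-3},\qquad t_j=jM\xi^{-2}.$$

Note that $t_p=O(M^{-4})$, so $t_{p+1}<t_*/2$. For $1\le l\le K$, define

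$$\xi_l=l\xi+\frac\pi R(\rho M)^{l-1},\qquad\xi_{K+l}=K\xi+\xi_l,$$

and set

$$\vartheta(x)=(\xi_1x_1,\dots,\xi_Kx_1,\xi_{K+1}x_2,\dots,\xi_{2K}x_2)\in\mathbb T^{2K}.$$

Then $\nu_l:=\xi_l/\xi\to l$ as $\rho\to\infty$, for all $l\le2K$.

Since $\xi=\frac\pi R(\rho M)^K$, we can reduce frequencies modulo $\xi$ and compare digits in base $\rho M$. This shows that

$$\text{the functions }e^{\mathrm i m\cdot\vartheta(x)},\quad m\in\mathbb Z^{2K},\ |m|_\infty<\rho M/2,\quad\text{are orthogonal on }(-R,R)^2.\tag{11}$$

Let

$$b(\vartheta)=\beta_0(0)+\varepsilon\sum_{l=1}^{2K}\cos\vartheta_l>0.$$

Using a cutoff, we change $\beta_0$ near the origin into a profile $\beta$ that equals $b(\vartheta(x))$ on $(-2R,2R)^2\times\{0\}$. Fix a smooth $\zeta\ge0$ with $\zeta(s)=0$ for $s\le1$ and $\zeta(s)=1+\cos s$ for $s\ge2$, and put

$$G=G_0+g,\qquad g(y)=\varepsilon\lambda^{-r}\zeta(\lambda(1-y)).\tag{12}$$

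For small $\varepsilon$ and $R$, the pair $(\beta,G)\in\mathcal X$ is as close to $(\beta_0,G_0)$ as we wish, uniformly in $\rho$.

Shortly before each time $t_j$, the control will prepare a temperature pattern that identifies $j$. Let $u_*=(u_a+u_b)/2$ and $\kappa=(u_b-u_a)/6$.

**Lemma 5** *For large $\rho$ there are functions $v_1,\dots,v_p$, with values in $[\kappa,3\kappa]$ on $[-2,-1]$ and zero elsewhere, such that the vectors $a_j(s)\in\mathbb R^{2K}$ given by*

$$a_{jl}(s)=\int_0^\infty(\pi s')^{-1/2}e^{-\nu_l^2s'}v_j(s-s')\,ds'$$

*satisfy $|a_{j'}(s)-a_j(0)|\ge c\rho/M$, unless $j'=j$ and $|s|\le\rho/M$.*

*Proof* The $2K$ kernels are linearly independent on $[1,2]$, uniformly for large $\rho$. Hence the possible vectors $a_j(0)$ fill a ball of fixed radius. In its central slice with fixed first coordinate, we find $c(M/\rho)^{2K-1}=c\rho p\ge p$ points at mutual distance at least $\rho/M$. We choose the $v_j$ accordingly.

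Put $\omega=e^{\nu_1^2-\nu_2^2}$. For $s\le-1$ only lags $s'\le1$ occur, so $a_{j'2}(s)\ge\omega a_{j'1}(s)$. On the other hand, $a_{j2}(0)\le\omega a_{j1}(0)-c$. This settles the case $s\le-1$.

For $s>-1$, the function $a_{j'1}$ decreases, with derivative at most $-c$ on $[-1/2,1/2]$. Since $a_{j'1}(0)=a_{j1}(0)$, the distance is at least $c\min(1,|s|)$. Finally, if $j'\ne j$ and $|s|\le1/2$, it is also at least $\rho/M-C|s|$. These two bounds give the claim. □

Let $w=\kappa(1_{[0,1)}-1_{[1,2)})$ and $w_j(t)=w(\lambda^2(t-t_j))$. For $\mathbf c\in[0,1]^p$, define the admissible control

$$u^{\mathbf c}(t)=u_*+\sum_{j=1}^pv_j(\xi^2(t-t_j))+\sum_{j=1}^pc_jw_j(t).$$

It is bounded below by $u_*-\kappa>0$. It equals $u_*$ for $t\le t_1/2$ and for $t\ge t_*/2$.

### 4.2 Analysis of the surface layer

On $[0,t_*]$ we have $|y-1|\le C\sqrt{t_*}$, so $G_0$ is inactive and $f_t=g(y)$. The temperature is then within $C\lambda^{-r}$ of the solution without latent heat. Near the origin we compare the latter with a solution in the half-space, which we lift to the torus.

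Let $\mathfrak A$ be the Banach algebra of functions on $\mathbb T^{2K}$ with norm $\sum_m|\hat F(m)|e^{|m|_1}$. A bar denotes the mean over the torus. Let $\mathcal D$ be the Fourier multiplier $|\nabla_x(m\cdot\vartheta(x))|^2$, and put

$$k(x_3,s)=(\pi s)^{-1/2}e^{-x_3^2/(4s)},\qquad\mathcal K[q](x_3,t)=\int_0^tk(x_3,t-s)e^{-(t-s)\mathcal D}q(s)\,ds.$$

Functions inside the brackets are evaluated at $x_3=0$. On $\mathfrak A$, the kernel has norm at most $Cs^{-1/2}$, and its $s$-derivative has norm at most $Cs^{-3/2}$. Thus $\mathcal K$ maps bounded functions to functions of class $C^{1/2}$ in time. Its norm on $L^\infty(0,t_*;\mathfrak A)$ is $O(M^{-3/2})$.

Hence the equation

$$Y^{\mathbf c}=1-\mathcal K[u^{\mathbf c}bY^{\mathbf c}]\tag{13}$$

has a unique solution $Y^{\mathbf c}=1+O(M^{-3/2})$ on $[0,t_*]$. The function $Y^{\mathbf c}(\vartheta(x),x_3,t)$ solves the heat equation in $x_3>0$ with Robin coefficient $u^{\mathbf c}b(\vartheta(x))$.

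On $(-2R,2R)^2\times(0,2R)$, its difference from the solution in $\Omega$ without latent heat is bounded by the supersolution $Ce^{M^2t-2MR}\sum_{i=1}^3\cosh(Mx_i)$. Writing $\Theta^{\mathbf c}=\lambda(1-Y^{\mathbf c})$, we obtain

$$f(x,t_*;u^{\mathbf c})=\varepsilon\lambda^{-r}\int_0^{t_*}\zeta\big(\Theta^{\mathbf c}(\vartheta(x),x_3,t)\big)\,dt+O(\lambda^{1-2r})\tag{14}$$

in the layer $(-R,R)^2\times(0,1/\lambda)$.

The response to a single pulse is described by

$$\phi(X,s)=\int_0^\infty k(X,s')w(s-s')\,ds'.$$

Since $w$ has mean zero, $|\phi(X,s)|\le C(1+|s|)^{-3/2}$.

**Lemma 6** *The following holds uniformly for $0\le x_3\le1/\lambda$ and $\mathbf c\in[0,1]^p$, with remainders measured in $\mathfrak A$.*

(a) *Let $t_1/2\le t\le t_*$, and let $t_j$ be the nearest of $t_1,\dots,t_p$. Then $\Theta^{\mathbf c}\ge2$ and*

$$\Theta^{\mathbf c}=\bar\Theta^{\mathbf c}+\varepsilon M\sum_{l=1}^{2K}\Big(\frac{u_*}{\nu_l}+a_{jl}\big(\xi^2(t-t_j)\big)\Big)\cos\vartheta_l+O(1).$$

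(b) *Let $t=t_j+\lambda^{-2}s$ with $|s|\le\rho M$. Then*

$$\Theta^{\mathbf c}(t)=\Theta^{\mathbf 0}(t)+c_j\,b\,\phi(\lambda x_3,s)+O(M^{-3/2}),\qquad\Theta^{\mathbf 0}(t)=\Theta^{\mathbf 0}(t_j)+O\Big(\frac{1+|s|}M\Big).$$

*Proof* (a) The flux in (13) is bounded below by a positive constant. The operator $e^{-s\mathcal D}$ preserves positivity and constants. Therefore $\Theta^{\mathbf c}\ge c\lambda\sqrt{t_1}\ge2$.

We drop the superscript and let a prime denote the part with mean zero. Then

$$Y'=-\mathcal K[ub'\bar Y]-\mathcal K[u(bY')'].$$

The first term is $O(1/\xi)$, since the modes of $b'$ decay at the rates $\xi_l^2\ge\xi^2$. Hence $Y'=O(1/\xi)$ and

$$Y'=-\mathcal K[ub']+O(M^{-3/2}/\xi).$$

In $\mathcal K[ub']$, replacing $x_3$ by zero costs $O(1/\lambda)$, because $\int_0^\infty|k(x_3,s)-k(0,s)|\,ds\le Cx_3$. Lags larger than $t_1/4$ contribute $O(e^{-M/4})$. The pulse $w_j$ contributes $O(1/\lambda)$. The constant $u_*$ and the function $v_j$ give the displayed sum.

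(b) Put $w_{\mathbf c}=\sum_ic_iw_i$ and $W=Y^{\mathbf 0}-Y^{\mathbf c}$. Then

$$W=\mathcal K[w_{\mathbf c}bY^{\mathbf 0}]-\mathcal K[u^{\mathbf c}bW].\tag{15}$$

On the support of $w_i$, the trace of $Y^{\mathbf 0}$ equals a number $\eta_i=1+O(M^{-3/2})$ up to $O(1/\xi)$. Furthermore,

$$\int_0^t(t-t')^{-1/2}|w_{\mathbf c}(t')|\,dt'\le C\lambda^{-1}+C\lambda^{-2}\sqrt{p/t_1}\le CM^{-5}.$$

The first term in (15) is therefore $\sum_ic_i\eta_i\mathcal K[w_ib]+O(M^{-4}/\lambda)$. As $w_i$ has mean zero,

$$\|\mathcal K[w_ib](t)\|_{\mathfrak A}\le C\lambda^{-1}(1+\lambda^2|t-t_i|)^{-3/2}.$$

Since $\lambda^2t_1=M^3$, it follows that $W=O(1/\lambda)$ on $[0,t_*]$. The second term in (15) is then $O(M^{-3/2}/\lambda)$. At the times considered in (b), the pulses with $i\ne j$ contribute $O(M^{-9/2}/\lambda)$.

The kernel $k(x_3,s')(e^{-s'\mathcal D}-1)b$ vanishes at $s'=0$ and has derivative $O(\xi^2s'^{-1/2})$. The primitive of $w_j$ is $O(\lambda^{-2})$ and is supported on the pulse. Integration by parts gives

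$$\mathcal K[w_jb]=\lambda^{-1}b\,\phi(\lambda x_3,s)+O(M^{-2}/\lambda).$$

This proves the first expansion.

For the second, write

$$1-Y^{\mathbf 0}=\mathcal K[u^{\mathbf 0}b]+\mathcal K[u^{\mathbf 0}b(Y^{\mathbf 0}-1)].$$

The control $u^{\mathbf 0}$ is constant for $|t-t_j|<\xi^{-2}$. So the first term has time derivative $O(\xi)$ for $|t-t_j|\le\xi^{-2}/2$. The second term has $C^{1/2}$-norm $O(M^{-3/2})$. Multiplying the increments by $\lambda$ gives the claim. □

We can now show that different pulses leave almost orthogonal traces in the ferrite.

**Lemma 7** *Let $\rho$ be large, and suppose that $\{c_j,c_j'\}=\{0,1\}$ for at least $p/2$ indices $j$. Then*

$$\|f(t_*;u^{\mathbf c})-f(t_*;u^{\mathbf c'})\|\ge c\,\lambda^{-r-5/2}p^{1/2}.$$

*Proof* Fix $x_3\in[0,1/\lambda]$ and a nonzero function $0\le\chi\in C_c^\infty((0,\pi)^{2K})$. Put

$$F=\int_{t_1/2}^{t_*}(\cos\Theta^{\mathbf c}-\cos\Theta^{\mathbf c'})\,dt,\qquad E_j=\chi\,e^{\mathrm i\Theta^{\mathbf 0}(t_j)}.$$

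On the support of $\chi$, the functions $\cos\vartheta_l$ are coordinates. For $q\in\mathbb R^{2K}$ and $S$ bounded in $\mathfrak A$, integration by parts therefore gives

$$\Big|\int\chi\exp\Big(\mathrm i\sum_lq_l\cos\vartheta_l+\mathrm iS\Big)d\vartheta\Big|\le C_J|q|^{-J}\qquad\text{for every }J.$$

By Lemmas 5 and 6(a), the following inner products on the torus are $O(\rho^{-J})$ for every $J$, uniformly in $\mathbf c$ and $t\in[t_1/2,t_*]$:

- $\langle E_{j'},E_j\rangle$ for $j'\ne j$;
- $\langle e^{\mathrm i\Theta^{\mathbf c}(t)},E_j\rangle$ for $|t-t_j|>\rho M\lambda^{-2}$;
- $\langle e^{-\mathrm i\Theta^{\mathbf c}(t)},E_j\rangle$ for all $t$, since $u_*>0$ and $a_{jl}\ge0$.

They are negligible, because $p$ and $\lambda$ grow only polynomially in $\rho$.

Suppose that $c_j=1$ and $c_j'=0$. Lemma 6(b) and the decay of $\phi$ yield

$$2\lambda^2\langle F,E_j\rangle=\int\chi(\vartheta)\int_{\mathbb R}\big(e^{\mathrm ib(\vartheta)\phi(\lambda x_3,s)}-1\big)\,ds\,d\vartheta+O(\rho M^{-1/2}).$$

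The function $\phi(X,\cdot)$ is continuous and tends to zero. It is not identically zero, since its Laplace transform is $z^{-1/2}e^{-X\sqrt z}$ times that of $w$. Hence the double integral has negative real part. By compactness, this real part is at most $-c$ for all $X=\lambda x_3\in[0,1]$.

Thus $|\langle F,E_j\rangle|\ge c\lambda^{-2}$ for at least $p/2$ indices. The Gram matrix of the $E_j$ has bounded norm, so

$$\|F\|_{L^2(\mathbb T^{2K})}\ge c\lambda^{-2}p^{1/2}.$$

By Lemma 6(a), $\|F\|_{\mathfrak A}\le e^{CM}$. The modes with $|m|_\infty\ge\rho M/2$ thus contribute at most $e^{CM-\rho M/2}$ in the maximum norm. By (11), the same lower bound, with another constant, holds for $F(\vartheta(x))$ in $L^2((-R,R)^2)$.

The two controls agree up to time $t_1/2$, and afterwards $\zeta(\Theta)=1+\cos\Theta$. Using (14) and integrating over $x_3$, we get the lower bound $c\lambda^{-r-5/2}p^{1/2}-C\lambda^{1/2-2r}$. The last term is negligible, since $r\ge3$ and $p\to\infty$. □

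### 4.3 The ferrite fraction at the final time

Once a small number of temperature modes is prescribed, the later evolution cannot erase these traces.

**Lemma 8** *For large $\rho$ there is a continuous map $E_*:[0,1]^p\to\mathbb R^m$ with $m\le CM^{16}$ such that $E_*(\mathbf c)=E_*(\mathbf c')$ implies*

$$\|f(t_*;u^{\mathbf c})-f(t_*;u^{\mathbf c'})\|\le C\|f(T;u^{\mathbf c})-f(T;u^{\mathbf c'})\|+Ce^{-M}.$$

*Proof* Put $\mu=M^{-4}$. The operator $-\Delta$ with Robin coefficient $u_*\beta\ge0$ has at most $C\mu^{-3}$ eigenvalues below $\mu^{-2}$. Let $E_*$ record the corresponding coefficients of $y$ at all times $t_*/2+j\mu\le T$, $j\ge0$.

Let $(v,\varphi)$ be the difference of two solutions with the same record. For $t\ge t_*/2+2\mu$, start Duhamel's formula at a recorded time in $[t-2\mu,t-\mu]$. This gives

$$\|v(t)\|\le Ce^{-1/\mu}+C\mu\sup_{[t-2\mu,t]}\|\varphi_t\|.\tag{16}$$

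Up to time $t_*$ we have $f_t=g(y)$, and hence $\|\varphi_t\|\le C\|v\|$. Since $t_*/\mu=M$, we can iterate (16) at least $M/4-2$ times. We obtain $\|v\|\le e^{-M}$ on $[t_*-2\mu,t_*]$.

For later times, $\|\varphi_t\|\le C(\|v\|+\|\varphi\|)$. We apply (16), and Gronwall's lemma backward in time. With suprema over $[t_*,T]$, this gives

$$\sup\|v\|\le Ce^{-M}+C\mu\sup\|\varphi\|,\qquad\sup\|\varphi\|\le C\|\varphi(T)\|+C\sup\|v\|.$$

The claim follows for small $\mu$. □

*Proof of Theorem 2* Let $L\subset\mathbb R^p$ consist of the values at $1,\dots,p$ of the polynomials of degree less than $p/2$. It has dimension $p/2$, and every nonzero $z\in L$ has more than $p/2$ nonzero coordinates. By compactness, there is $H>0$ such that every unit vector $z\in L$ has at least $p/2$ coordinates with $H|z_j|\ge1$. Put

$$c_j(z)=\min\{1,(Hz_j)_+\}.$$

Then $\mathbf c(z)$ and $\mathbf c(-z)$ satisfy the hypothesis of Lemma 7.

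Let $n=p/4$, and let $E:U_{\rm ad}\to\mathbb R^n$ be continuous. Since $K\ge10$, we have $n+CM^{16}<p/2$ for large $\rho$. By the Borsuk–Ulam theorem, the map

$$z\mapsto\big(E(u^{\mathbf c(z)}),E_*(\mathbf c(z))\big)$$

takes the same value at two antipodal unit vectors of $L$. Any decoder returns the same prediction for the two controls. Lemmas 7 and 8 therefore give

$$\delta_n\ge c\lambda^{-r-5/2}p^{1/2}\ge c\,n^{-\alpha(K)},\qquad\alpha(K)=\Big(r+\frac52\Big)\frac{K+2}{2K-3}-\frac12.$$

As $K\to\infty$, we have $\alpha(K)\to\alpha_r$. Given $\alpha>\alpha_r$, we choose first $K$ with $\alpha(K)<\alpha$, then $\varepsilon$ and $R$, and finally $\rho$. This proves the required density. □

### 4.4 Linear approximation spaces

The nonlinear decoder in Theorem 1 cannot in general be replaced by a fixed linear one, since $(r+1)/3<\alpha_r$.

**Theorem 3** *For all $(\beta,G)$ in a residual subset of $\mathcal X$,*

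$$\limsup_{n\to\infty}n^\alpha d_n=\infty\qquad\text{for every }\alpha>(r+1)/3.$$

*Proof* As before, it suffices to perturb $(\beta_0,G_0)$. Choose $t_0<T/2$ so small that $G_0$ is inactive up to time $2t_0$ for all nearby data and all controls. For bounded functions $h_1,h_2,h_3$ and small $a\in\mathbb R^3$, let $y_a$ be the temperature without latent heat for the control $u_*+\sum_ja_jh_j$. We first arrange that

$$\det\partial_a\nabla_xy_a(x^0,t_0)\big|_{a=0}\ne0\tag{17}$$

at some interior point $x^0$.

The Volterra series for $y_a$ converges for every $\beta\in C(\bar\Gamma_1)$, so the determinant is analytic in $\beta$. Let $N$ be the Neumann heat kernel. Up to sign, the cubic Taylor term at $\beta=0$ is the determinant of the vectors

$$\int_0^{t_0}\int_{\Gamma_1}\nabla_xN(t_0-t,x^0,x')\beta(x')h_j(t)\,d\sigma(x')\,dt,\qquad j=1,2,3.$$

Take $x^0=(0,0,d)$ with $d$ small. Let $h_j$ approximate a point mass at $t_0-jd^2$. Let $\beta$ approximate the sum of point masses at $x^1=0$, $x^2=(d,0,0)$ and $x^3=(0,2d,0)$. By the method of images, the limiting vectors are nonzero multiples of

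$$\sum_{l=1}^3\frac{x^0-x^l}{d}\exp\Big(-\frac{|x^0-x^l|^2}{4jd^2}\Big)+O(e^{-c/d^2}).$$

They are independent for small $d$. Indeed, the vectors $x^0-x^l$ are independent and have distinct lengths, so the exponentials form a nonsingular generalized Vandermonde matrix. For this choice of $x^0$ and $h_j$, the determinant is thus not identically zero in $\beta$. Hence (17) holds for profiles $\beta$ arbitrarily close to $\beta_0$. We fix one of them.

By (17), there are a small ball of parameters $a$ and a neighborhood of $x^0$ on which, at time $t_0$,

$$|\nabla(y_a-y_{a'})|\ge c|a-a'|,\qquad|\nabla(y_a+y_{a'})|\ge c,\qquad1-y_a\ge c.$$

Here the ball is centered at a parameter with $\nabla y_a(x^0,t_0)\ne0$. All spatial derivatives of $y_a-y_{a'}$ are $O(|a-a'|)$ in this neighborhood. Let $\chi\neq0$ be a smooth cutoff supported there.

Fix a small $\eta>0$. For large $\lambda$, choose $2n+2\asymp\lambda^{3-3\eta}$ parameters at mutual distance at least $\lambda^{\eta-1}$. By integration by parts, the Gram matrix of the functions

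$$\varphi_a=\chi\cos\big(\lambda(1-y_a(t_0))\big)$$

is $\frac12\|\chi\|^2I+o(1)$ in operator norm. Consequently, every space of dimension $n+1$ is at distance at least $c$ from some $\varphi_a$.

Now define $G$ by (12) with this $\lambda$. The true temperature is within $C\lambda^{-r}$ of $y_a$, and $\partial_ty_a$ is bounded on the support of $\chi$. Hence

$$\chi\,\big(f(t_0+\lambda^{-1-\eta})-f(t_0)\big)=\varepsilon\lambda^{-r-1-\eta}\big(\chi+\varphi_a+o(1)\big).$$

Given a space $X$ of dimension $n$, we apply the previous paragraph to $\chi\cdot(X+\mathbb R)$. This yields $d_n\ge c\lambda^{-r-1-\eta}$. Since $\eta$ is arbitrarily small, the required density follows. □

## 5 Conclusions

We have determined the worst-case exponent of model reduction for the cooling model of [10], with constant initial and coolant temperatures and a time-independent spray profile. Under the smoothness assumed there, the exponent is $9/4$. Nonlinear differential equations attain every smaller exponent, and no continuous encoding attains a larger one for all such data. In the worst case, linear spaces cannot exceed $4/3$.

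The lower bounds hold for infinitely many orders $n$ and refer to accuracy over all admissible controls. The example for Theorem 2 uses a profile that is only required to be continuous, and a transformation that begins directly below the initial temperature. Smooth profiles, such as the Gaussian used in [10], may allow a better exponent. We have not determined that exponent, nor the exact one for linear spaces. Finally, the right-hand side of the model in Theorem 1 may contain exponentially many terms. Whether the same accuracy can be reached at a cost suitable for real-time control remains open.

## References

1. Arbes F, Jensen Ø, Mardal K-A, Dokken JS. Model order reduction of solidification problems. arXiv:2210.06169.
2. Cohen A, DeVore R, Petrova G, Wojtaszczyk P. Optimal stable nonlinear approximation. Found Comput Math. 2022;22:607–48.
3. Davies EB. Heat kernels and spectral theory. Cambridge: Cambridge University Press; 1989.
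4. DeVore R, Howard R, Micchelli C. Optimal nonlinear approximation. Manuscr Math. 1989;63:469–78.
5. Eden A, Foias C, Nicolaenko B, Temam R. Exponential attractors for dissipative evolution equations. Paris: Masson; 1994.
6. Foias C, Prodi G. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. Rend Semin Mat Univ Padova. 1967;39:1–34.
7. Grubišić L, Kressner D. On the eigenvalue decay of solutions to operator Lyapunov equations. Syst Control Lett. 2014;73:42–7.
8. Henry D. Geometric theory of semilinear parabolic equations. Lecture notes in mathematics. vol. 840. Berlin: Springer; 1981.
9. Hesthaven JS, Peherstorfer B, Unger B. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397.
10. Hömberg D, Krumbiegel K, Togobytska N. Optimal control of multiphase steel production. J Math Ind. 2019;9:6.
11. Hömberg D, Volkwein S. Control of laser surface hardening by a reduced-order approach using proper orthogonal decomposition. Math Comput Model. 2003;38:1003–28.
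12. Jentzen A, Neuenkirch A. A random Euler scheme for Carathéodory differential equations. J Comput Appl Math. 2009;224:346–59.
13. Li Y, Zhang G. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.
14. Makovoz Y. Random approximants and neural networks. J Approx Theory. 1996;85:98–109.
15. Opmeer MR. Decay of singular values of the Gramians of infinite-dimensional systems. In: Proceedings of the European Control Conference. 2015.
16. Siegel JW, Xu J. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. Found Comput Math. 2024;24:481–537.
17. Zuyev A, Feng L, Benner P. Estimates of the Kolmogorov n-width for nonlinear transformations with application to distributed-parameter control systems. arXiv:2403.06029.
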